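\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\NZ}{N_{\mathbb Z}}
\newcommand{\mCR}{\mu_{\mathrm{CR}}}

\title{Optimal Gaussian Differential Privacy\\ for Discrete Gaussians on Every Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The privacy of the discrete Gaussian mechanism is usually stated in zero-concentrated differential privacy (zCDP). Converting that statement to Gaussian differential privacy (GDP) loses a factor of at least $\sqrt{\pi/2}$, and a direct GDP guarantee has been an open problem. We solve it through a general conversion theorem. Suppose the outputs of a mechanism on neighboring datasets can be coupled so that their log-likelihood ratios differ by at most $\kappa$. Then the mechanism is $\mCR(\kappa)$-GDP, where $\mCR(\kappa)=2\Phi^{-1}\bigl(\frac12+\frac12(\sum_{n\in\ZZ}e^{-\kappa n^2/2})^{-1}\bigr)$, and the one-dimensional discrete Gaussian attains this value. This gives the optimal guarantee for Gaussian noise on arbitrary lattices, with any dimension, center and covariance. On $\ZZ^d$, discrete Gaussian noise with parameter $\sigma\ge1$ is at least as private as continuous Gaussian noise of variance $\sigma^2-1/11$, for every integer query. We also find the exact GDP parameters of the scalar discrete Gaussian and Skellam mechanisms at every sensitivity, and an asymptotically optimal, dimension-free guarantee for sums of discrete Gaussians. Finally, under fully adaptive composition the cost of discretization does not accumulate, apart from an unavoidable relative loss that is exponentially small in $\sigma^2$.
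\end{abstract}

\noindent\textbf{Keywords:} discrete Gaussian mechanism, Skellam mechanism, dominating pair, theta function, privacy composition.

\section{Introduction}\label{sec:intro}

Differential privacy requires that the output of a computation look nearly the same on any two neighboring datasets. The standard way to achieve this is to add Gaussian noise, whose privacy is completely understood. If a query has $\ell_2$-sensitivity $\Delta$ and the noise has variance $\sigma^2$, then in every dimension, telling two neighboring datasets apart is at least as hard as telling $N(0,1)$ from $N(\Delta/\sigma,1)$. This is the statement that the mechanism satisfies $(\Delta/\sigma)$-Gaussian differential privacy (GDP) \cite{DRS}, and tight accounting for composition and subsampling starts from it.

Many deployed systems need integer noise. The 2020 U.S.\ Census used the discrete Gaussian \cite{CKS,Abowd}, and federated learning with secure aggregation uses sums of discrete Gaussians or Skellam noise \cite{KLS,AKL}. The discrete Gaussian has the same zero-concentrated differential privacy (zCDP) guarantee $\rho=\Delta^2/(2\sigma^2)$ as the continuous one \cite{BS,CKS}. Chen, Pandey and Awan \cite{CPA} recently found the best GDP parameter that follows from $\rho$-zCDP alone. It is always at least $\sqrt{\pi\rho}$, compared with $\sqrt{2\rho}$ for continuous noise, and they pose a direct GDP analysis of the discrete Gaussian as an open problem. The same gap is raised in \cite{Rounding}, which points out that no comparably useful dominating pair is known for the discrete Gaussian under an $\ell_2$-sensitivity bound.

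\subsection{Our results}

We identify a property of the discrete Gaussian that its zCDP budget does not record, and we find the exact GDP guarantee that this property implies for an arbitrary mechanism.

\paragraph{Optimal conversion.}
Let $P,Q$ be neighboring output distributions and let $\ell=\log(dQ/dP)$. We say that the pair has $\kappa$-\emph{coupled range} (CR) if some coupling of $Y\sim P$ and $Y'\sim Q$ satisfies $\ell(Y')-\ell(Y)\le\kappa$ almost surely. The smallest GDP parameter implied by $\kappa$-CR is
\begin{equation}\label{eq:muCR}
\mCR(\kappa)=2\Phi^{-1}\Bigl(\frac12+\frac1{2\vartheta(\kappa)}\Bigr),
\qquad \vartheta(\kappa)=\sum_{n\in\ZZ}e^{-\kappa n^2/2},
\end{equation}
where $\Phi$ is the standard normal distribution function (Theorem~\ref{thm:main}). The extremal mechanism is the discrete Gaussian on $\ZZ$. A continuous Gaussian pair has $\kappa=\mu^2$, and $\mCR(\kappa)^2=\kappa+\kappa^2/12+O(\kappa^3)$, so the conversion is lossless to first order as $\kappa\to0$.

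\paragraph{Every lattice and every dimension.}
Gaussian noise on any lattice, with any center and covariance parameter $\Sigma$, has coupled range $v^\top\Sigma^{-1}v$ under a lattice shift $v$. We thereby obtain the optimal GDP parameter and the optimal trade-off function for this whole class (Corollary~\ref{cor:lattice}).

\paragraph{Exact parameters for integer noise.}
We give closed formulas for the GDP parameters of the scalar discrete Gaussian and Skellam mechanisms at every sensitivity (Theorem~\ref{thm:scalar}). For queries with values in $\ZZ^d$ and $\sigma\ge1$, the discrete Gaussian mechanism is
\[
\frac{\Delta}{\sqrt{\sigma^2-1/11}}\text{-GDP},
\]
and $1/11$ cannot be replaced by any constant below $1/12$.

\paragraph{Sums of discrete Gaussians.}
If each coordinate of the noise is a sum of discrete Gaussians with total variance $V$, the mechanism is $(1+O(1/V))\Delta/\sqrt V$-GDP (Theorem~\ref{thm:sums}). The bound does not depend on the dimension, on the number of summands, or on how small each summand is.

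\paragraph{Composition.}
Consider any fully adaptive sequence of discrete Gaussian releases with parameters at least $\sigma\ge1$, total zCDP budget $\rho$, and budget at most $\rho_{\max}$ for each scalar release. It is $\mu$-GDP with
\[
\mu^2=2\rho\bigl(1+8\pi^2\sigma^2e^{-\pi^2\sigma^2}\bigr)+\frac{4\rho_{\max}}{11\sigma^2-1},
\]
however many releases are made (Theorem~\ref{thm:composition}).

\subsection{Related work}

The closest work is \cite{CPA}, which gives the sharp conversions to GDP from zCDP and from bounded range \cite{DR}. Randomized response is extremal for both. Canonne, Kamath and Steinke \cite{CKS} prove the zCDP guarantee of the discrete Gaussian and express its $(\varepsilon,\delta)$ curve for a given shift through tail probabilities. Such curves can be evaluated numerically \cite{Koskela}, and this has been done for the Census \cite{SSW}. These computations treat specified shifts and specified points of the curve. A GDP guarantee under a sensitivity bound has to cover every shift and every error level at once. For sums of discrete Gaussians, the zCDP bound of \cite{KLS} requires each summand to have parameter at least $1/2$, and it has an error term that grows with the dimension and the number of summands. The R\'enyi bound of \cite{AKL} for Skellam noise involves the $\ell_1$-sensitivity as well as the $\ell_2$-sensitivity.

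Our proofs borrow several ideas. Iterating a trade-off function to produce a noise distribution is the construction behind canonical noise distributions \cite{AV,AR}. Transporting a measure along the Ornstein--Uhlenbeck flow is the method that Kim and Milman \cite{KM} used to reprove and extend Caffarelli's contraction theorem \cite{Caf}; here the flow starts from an atomic measure and is used to compare two such measures. Gopi, Lee and Liu \cite{GLL} derive GDP from curvature for continuous exponential mechanisms. The pairs with $\ell(Y')-\ell(Y)$ identically equal to $\kappa$ are known from the lognormal moment problem, where size biasing acts as multiplication by a constant \cite{AGK}. The result on sums relies on an inequality of Regev and Stephens-Davidowitz \cite{RSD}. That one Gaussian smooths out the lattice structure of another is familiar from convolution theorems \cite{Peikert,KLS}, and fully adaptive composition for GDP is treated in \cite{ST}.

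\section{Privacy definitions and discrete Gaussians}\label{sec:prelim}

A mechanism $M$ maps each dataset $x$ to a distribution $M(x)$, and $x\sim x'$ denotes a symmetric neighboring relation. We define each guarantee for a pair $(P,Q)$. A mechanism has the guarantee if $(M(x),M(x'))$ has it whenever $x\sim x'$. We identify random variables with their laws, and $\varphi$ is the standard normal density.

\subsection{Privacy guarantees}

The trade-off function $T(P,Q)(\alpha)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $\alpha$. Let $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$, the trade-off function of $N(0,1)$ against $N(\mu,1)$.

\begin{definition}[GDP \cite{DRS} and zCDP \cite{BS}]
A pair $(P,Q)$ is $\mu$-GDP if $T(P,Q)\ge G_\mu$. It is $\rho$-zCDP if its R\'enyi divergences of order $\eta$, in both directions, are at most $\rho\eta$ for all $\eta>1$.
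\end{definition}

Thus $\mu$-GDP says that every test with level $\alpha$ and power $\beta$ has $\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\le\mu$. The condition is symmetric in $P$ and $Q$. We use three facts from \cite{DRS}.
\begin{itemize}
\item \emph{Post-processing.} A $\mu$-GDP pair is a post-processing of $(N(0,1),N(\mu,1))$. Hence its R\'enyi divergence of any order $\eta>0$ is at most $\eta\mu^2/2$.
\item \emph{Composition.} Suppose a first release has trade-off function at least $f$, and given any first output a second release has trade-off function at least $g$. Then together they have trade-off function at least $f\otimes g$, that of the product pair. Moreover $G_\mu\otimes G_\nu=G_{\sqrt{\mu^2+\nu^2}}$.
\item \emph{Group privacy.} If $(P_{i-1},P_i)$ is $\mu$-GDP for $i=1,\dots,k$, then $(P_0,P_k)$ is $k\mu$-GDP.
\end{itemize}

\subsection{Discrete Gaussians and coupled range}

Given a lattice $\Lambda\subset\RR^d$, a center $c\in\RR^d$ and a positive definite matrix $\Sigma$, the lattice Gaussian $N_\Lambda(c,\Sigma)$ gives each $y\in\Lambda$ mass proportional to $\exp\{-\frac12(y-c)^\top\Sigma^{-1}(y-c)\}$. The associated mechanism adds this noise to a $\Lambda$-valued query. The discrete Gaussian with parameter $\sigma$ is $\NZ(0,\sigma^2)$.

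\begin{definition}[Coupled range]\label{def:CR}
A pair $(P,Q)$ is $\kappa$-CR if $P$ and $Q$ are mutually absolutely continuous and, with $\ell=\log(dQ/dP)$, there is a coupling of $Y\sim P$ and $Y'\sim Q$ such that $\ell(Y')-\ell(Y)\le\kappa$ almost surely.
\end{definition}

The definition is symmetric in $P$ and $Q$. Bounded range demands the same inequality for all pairs of outputs. Coupled range demands it along one coupling only, so it allows $\ell$ to be unbounded.

\begin{example}\label{ex:CR}
(i) \emph{Additive noise.} Let $X$ have a positive mass function $p$ on a countable abelian group, or a positive density $p$ on $\RR^d$. The coupling $Y=X$, $Y'=X+v$ shows that the pair $(X,X+v)$ is $\kappa$-CR whenever
\begin{equation}\label{eq:curvature}
p(y+v)\,p(y-v)\ge e^{-\kappa}p(y)^2\qquad\text{for all }y.
\end{equation}
For $N_\Lambda(c,\Sigma)$ and $v\in\Lambda$, this holds with equality at $\kappa=v^\top\Sigma^{-1}v$.

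(ii) \emph{Exponential mechanisms on $\ZZ$.} Let $P,Q$ have positive mass functions $p,q$. Suppose $-\log p$ has second differences at least $b>0$ and $\ell$ is $L$-Lipschitz, and put $D=\lceil L/b\rceil$. Then $q(n)/p(n-D)$ is nonincreasing and $q(n)/p(n+D)$ is nondecreasing. Hence the quantile coupling has $|Y'-Y|\le D$, and the pair is $LD$-CR.
\end{example}

\section{Sharp conversion and its consequences}\label{sec:results}

This section states the conversion theorem and then applies it to lattice Gaussians, to integer noise, and to composition. Complete proofs are in the appendices.

\subsection{The sharp CR-to-GDP conversion}

For $\kappa>0$ let $N_c\sim\NZ(c,1/\kappa)$, and define
\[
\Theta_\kappa(\alpha)=\inf_{c\in\RR}T(N_c,N_c+1)(\alpha).
\]

\begin{theorem}[Sharp CR-to-GDP conversion]\label{thm:main}
For $\kappa>0$, every $\kappa$-CR pair satisfies
\[
T(P,Q)\ \ge\ \Theta_\kappa\ \ge\ G_{\mCR(\kappa)},
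\]
with $\mCR$ as in \eqref{eq:muCR}. The function $\Theta_\kappa$ is the largest trade-off function that is valid for all $\kappa$-CR pairs. The pair $(N_0,N_0+1)$ is $\kappa$-CR and is not $\mu$-GDP for any $\mu<\mCR(\kappa)$.
\end{theorem}

\begin{proof}[Proof sketch]
Iterating the power function of $(P,Q)$ cuts $(0,1)$ into intervals whose lengths satisfy \eqref{eq:curvature}. This reduces any test to a threshold test for some $N_c$. It remains to show that, on the scale of $\Phi^{-1}$, no atom of any $N_c$ is wider than the central atom of $N_0$. We run the Ornstein--Uhlenbeck flow from $N_c$ and follow the two quantiles that enclose the atom. They move with a velocity given by the logarithmic derivative of a theta function, and among intervals no longer than one period, the centered interval expands fastest (Appendix~\ref{app:main}).
\end{proof}

We set $\mCR(0)=0$, so that letting $\kappa\downarrow0$ extends the GDP conclusion to $\kappa=0$.

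\begin{theorem}[Shape of the conversion]\label{thm:shape}
The map $\mCR$ is strictly increasing. It satisfies $\mCR(\kappa)^2=\kappa+\kappa^2/12+O(\kappa^3)$ as $\kappa\downarrow0$, and $\mCR(\kappa)^2/\kappa\to4$ as $\kappa\to\infty$. For $0<\kappa\le1$,
\begin{equation}\label{eq:eleven}
\mCR(\kappa)\le\Bigl(\frac1\kappa-\frac1{11}\Bigr)^{-1/2},
\end{equation}
and $1/11$ cannot be replaced by a constant below $1/12$.
\end{theorem}

\begin{proof}[Proof sketch]
Apply Poisson summation to $\vartheta$ and Jensen's inequality to the Gaussian mass of a centered interval (Appendix~\ref{app:shape}).
\end{proof}

Example~\ref{ex:CR}(i) and the two theorems give the guarantee for lattices at once.

\begin{corollary}[Lattice Gaussian mechanisms]\label{cor:lattice}
Let $f$ take values in a lattice $\Lambda\subset\RR^d$, and suppose $v^\top\Sigma^{-1}v\le\kappa$ for every difference $v=f(x')-f(x)$ with $x\sim x'$. Then $f(x)+N_\Lambda(c,\Sigma)$ has trade-off function at least $\Theta_\kappa$ and is $\mCR(\kappa)$-GDP. Neither guarantee can be improved over this class, in any dimension. In particular, if $\Sigma=\sigma^2I$ and $f$ has $\ell_2$-sensitivity $\Delta\le\sigma$, the mechanism is $\Delta/\sqrt{\sigma^2-\Delta^2/11}$-GDP.
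\end{corollary}

For optimality, take $\Lambda=\ZZ^d$, $\Sigma=\kappa^{-1}I$ and $v=e_1$.

\begin{remark}[Gaussian accountants apply]
Corollary~\ref{cor:lattice} says that a one-dimensional Gaussian pair dominates the mechanism in the sense of \cite{ZDW}. Accountants for composed and subsampled Gaussian mechanisms can therefore be used after a small change of variance. At $\varepsilon=1$ and $\delta=10^{-6}$, calibrating the discrete Gaussian through its R\'enyi bounds costs about $15\%$ more variance than continuous noise \cite{Rounding}. Continuous noise needs $\sigma^2\approx17.8\Delta^2$ at this level, so the corollary reduces the excess to about $0.5\%$ on every lattice.
\end{remark}

\subsection{Exact GDP for integer noise}

For a positive mass function $p$ on $\ZZ$, call $\kappa_n=\log\{p_n^2/(p_{n-1}p_{n+1})\}$ its \emph{curvature} at $n$. The Skellam distribution with variance $V$ has $p_n=e^{-V}I_n(V)$, where $I_n$ is the modified Bessel function.

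\begin{theorem}[Exact parameters]\label{thm:scalar}
Let $p$ be a symmetric positive mass function on $\ZZ$ with distribution function $F$, and suppose $\kappa_0\ge\kappa_1\ge\cdots\ge0$. This holds for every $\NZ(0,\sigma^2)$ and every symmetric Skellam distribution.
\begin{enumerate}
\item For integer queries of sensitivity $\Delta\in\{1,2,\dots\}$, the optimal GDP parameter of the additive mechanism is
\[
\Phi^{-1}\bigl(F(\lfloor\Delta/2\rfloor)\bigr)+\Phi^{-1}\bigl(F(\lceil\Delta/2\rceil-1)\bigr).
\]
\item For $\ZZ^d$-valued queries of $\ell_2$-sensitivity $\Delta$, adding independent noise with law $p$ to each coordinate is $\Delta\mu_1$-GDP, where $\mu_1=2\Phi^{-1}((1+p_0)/2)$. The constant $\mu_1$ cannot be decreased.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
On the scale of $\Phi^{-1}$, the atoms of $p$ get narrower away from zero. Otherwise $p$ would exceed a suitably rounded Gaussian at every point of a tail on which the two have equal mass (Appendix~\ref{app:scalar}).
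\end{proof}

For the discrete Gaussian, $\mu_1=\mCR(1/\sigma^2)$, which is at most $(\sigma^2-1/11)^{-1/2}$ when $\sigma\ge1$. At $\sigma=2$ and $\Delta=1$, continuous noise has $\mu=0.5$ and discrete noise has $\mu\approx0.505$, while conversion from zCDP gives $\mu\approx0.630$.

A sum of discrete Gaussians is not a discrete Gaussian, and its curvature oscillates. Its coupled range is nevertheless controlled by just two probabilities.

\begin{theorem}[Images and sums of lattice Gaussians]\label{thm:sums}
\leavevmode
\begin{enumerate}
\item Let $X\sim N_\Lambda(0,\Sigma)$, let $A$ be a homomorphism from $\Lambda$ onto an abelian group, and let $p$ be the mass function of $AX$. For every $v$ in that group, the pair $(AX,AX+v)$ is $\mCR\bigl(2\log\{p(0)/p(v)\}\bigr)$-GDP.
\item Let $S$ be a finite sum of independent variables $\NZ(0,\sigma_i^2)$ with arbitrary $\sigma_i>0$, and let $V=\operatorname{Var}S$. Adding an independent copy of $S$ to each coordinate of a $\ZZ^d$-valued query of $\ell_2$-sensitivity $\Delta$ is
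\[
\Delta\,\mCR\Bigl(\frac1V+\frac9{4V^2}\Bigr)\text{-GDP}.
\]
The coefficient of $\Delta$ cannot be replaced by a number below $\sqrt{\log(1+1/V)}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The inequality of \cite{RSD} says that the curvature of $p$ is largest at the origin. For sums, Jacobi's triple product bounds the curvature there by that of Skellam noise with the same variance (Appendix~\ref{app:sums}).
\end{proof}

Both coefficients in part 2 equal $V^{-1/2}(1+O(1/V))$ as $V\to\infty$. So each client in secure aggregation may add arbitrarily little noise, provided that the total variance is large enough.

\subsection{Composition}

Composing the guarantees above multiplies the total budget by about $1+1/(12\sigma^2)$. We now show that this factor only needs to be paid on a few releases. Consider a mechanism that makes a bounded number of scalar releases $f_i(x)+\NZ(0,\sigma_i^2)$ with fresh noise, where the integer query $f_i$ and the parameter $\sigma_i$ may depend on the earlier outputs. A vector query counts as one release per coordinate. For $x\sim x'$, the zCDP cost of release $i$ is
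\[
\rho_i=\frac{(f_i(x)-f_i(x'))^2}{2\sigma_i^2}.
\]

\begin{theorem}[Fully adaptive composition]\label{thm:composition}
Suppose that $\sigma_i\ge\sigma\ge1$, $\rho_i\le\rho_{\max}$ and $\sum_i\rho_i\le\rho$ for all neighbors and all output sequences. Then for every $m\ge1$ the mechanism is $\mu$-GDP with
\[
\mu^2=2\rho\,(1+\eta_m(\sigma))+\frac{2(m+1)\rho_{\max}}{11\sigma^2-1},
\qquad
\eta_m(\sigma)=8\pi^2\sigma^2\exp\Bigl(-\frac{2\pi^2\sigma^2m}{m+1}\Bigr).
\]
Conversely, for $k$ releases with parameter $\sigma$ and unit shifts, so that $\rho=k/(2\sigma^2)$, every valid GDP parameter satisfies $\mu^2\ge2\rho\,(1+32\sigma^2e^{-2\pi^2\sigma^2})$.
\end{theorem}

\begin{proof}[Proof sketch]
Work backward from the last release. The later releases are dominated by a Gaussian pair. Once that pair carries more budget than the current release, it smooths the lattice out of the current privacy loss, up to an exponentially small change in curvature (Appendix~\ref{app:composition}).
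\end{proof}

An additive term of order $\rho_{\max}/\sigma^2$ is also necessary, since a single release with unit shift has $\mu^2=2\rho+\rho/(6\sigma^2)+O(\sigma^{-6})$. For an illustration at the scale of a census, suppose that each count changes by at most one, that every $\sigma_i^2\ge5$, and that $\rho=2.56$. Continuous noise would give $\mu\approx2.263$, and Theorem~\ref{thm:composition} with $m=1$ gives $\mu\le2.265$. Conversion from zCDP gives at least $2.835$, whether it is applied before or after composition.

\section{Discussion}

The discrete Gaussian plays the role for coupled range that randomized response plays for zCDP and bounded range: among all mechanisms with a given budget, it has the largest GDP parameter. Since it is also close to the continuous Gaussian, the resulting conversion loses almost nothing at small budgets. This answers the question of \cite{CPA} and supplies the dominating pair asked for in \cite{Rounding}.

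Coupled range is a tool for proving GDP and does not replace the conversions of \cite{CPA}. For example, randomized response with a small parameter $t$ has coupled range $2t$, although its zCDP budget is about $t^2/2$.

Our parameters are exact for scalar queries and in the worst case over lattices. For a fixed shift in $\ZZ^d$ with several nonzero coordinates, and for sums of discrete Gaussians, we give upper and lower bounds but no exact formula. The constants in Theorem~\ref{thm:composition} are not optimal. We do not know whether a maximum likelihood test always determines the GDP parameter of a composition of identical discrete Gaussians with unit shifts.

\appendix

\section{Proof of the sharp CR-to-GDP conversion}\label{app:main}

Throughout, $\kappa>0$ and $N_c\sim\NZ(c,1/\kappa)$.

\subsection{Reduction to shifted discrete Gaussians}

\begin{lemma}\label{lem:reduction}
Let $(P,Q)$ be $\kappa$-CR with $P\ne Q$, let $H=1-T(P,Q)$, and let $0<\alpha<1$. For some $c\in\RR$, the point $(\alpha,H(\alpha))$ is a convex combination of
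\[
(0,0),\qquad(1,1),\qquad\bigl(\Pr[N_c\le-1],\ \Pr[N_c\le0]\bigr).
\]
\end{lemma}

\begin{proof}
Let $h:(0,1)\to(0,\infty)$ be the nonincreasing rearrangement of $dQ/dP$ under $P$. By the Neyman--Pearson lemma, $H(u)=\int_0^uh$. So $H$ is a concave increasing homeomorphism of $[0,1]$, and $H(u)>u$ on $(0,1)$ because $P\neq Q$.

Let $U$ be uniform on $(0,1)$. Then $h(U)$ has the law of $dQ/dP$ under $P$. Since $H^{-1}(U)$ has density $h$, the variable $h(H^{-1}(U))$ has the law of $dQ/dP$ under $Q$. By Definition~\ref{def:CR}, it is stochastically at most $e^\kappa h(U)$. Both variables are nonincreasing functions of $U$, so
\begin{equation}\label{eq:slope}
h(H^{-1}(u))\le e^\kappa h(u)\qquad\text{for almost every }u.
\end{equation}

Define $(u_j)_{j\in\ZZ}$ by $u_{-1}=\alpha$ and $u_j=H(u_{j-1})$. This sequence increases from $0$ to $1$, the only fixed points of $H$. Hence the lengths $p_j=u_j-u_{j-1}$ of the intervals $J_j=[u_{j-1},u_j]$ are positive and sum to one. Since $J_{j\pm1}=H^{\pm1}(J_j)$, inequality \eqref{eq:slope} and the Cauchy--Schwarz inequality give
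\[
p_{j+1}p_{j-1}=\int_{J_j}h\cdot\int_{J_j}\frac1{h\circ H^{-1}}
\ \ge\ e^{-\kappa}\int_{J_j}h\cdot\int_{J_j}\frac1h\ \ge\ e^{-\kappa}p_j^2 .
\]
Thus $j\mapsto\log p_j+\kappa j^2/2$ is convex. Write the slope of a supporting line at $j=0$ as $\kappa c$. Then
\[
p_j\ge q_j:=p_0\,e^{\kappa cj-\kappa j^2/2}\quad\text{for all }j,\qquad q_0=p_0.
\]
Put $w=\sum_jq_j$ and $w_\pm=\sum_{\pm j\ge1}(p_j-q_j)$. These three numbers are nonnegative and sum to one, and $q_j=w\Pr[N_c=j]$. Therefore
\[
\alpha=\sum_{j\le-1}p_j=w_-+w\Pr[N_c\le-1],\qquad
H(\alpha)=\sum_{j\le0}p_j=w_-+w\Pr[N_c\le0].\qedhere
\]
\end{proof}

\subsection{The curvature of the theta function}

For $r>0$ define
\begin{equation}\label{eq:theta}
\theta_r(\xi)=\sum_{n\in\ZZ}e^{-(\xi-n)^2/(2r^2)}
=\sqrt{2\pi}\,r\sum_{k\in\ZZ}e^{-2\pi^2r^2k^2}\cos(2\pi k\xi),
\qquad U_r=-\log\theta_r ,
\end{equation}
where the second form comes from Poisson summation.

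\begin{lemma}\label{lem:theta}
For every $r>0$ and $\xi\in\RR$:
\begin{enumerate}
\item[(i)] $U_r''(\xi)\le1/r^2$;
\item[(ii)] $U_r'(\xi+d)-U_r'(\xi)\le U_r'(d/2)-U_r'(-d/2)$ whenever $0\le d\le1$;
\item[(iii)] $U_r''(\xi)\le8\pi^2e^{-2\pi^2r^2}$ if $r^2\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $e^{\xi^2/(2r^2)}\theta_r(\xi)$ is a positive combination of exponentials. It is therefore log-convex, which is (i).

Next we show that the even, $1$-periodic function $U_r''$ decreases on $[0,1/2]$. The entire function $\theta_r$ is a multiple of a Jacobi theta function. It satisfies $\theta_r(\xi+2\pi ir^2)=e^{2\pi^2r^2-2\pi i\xi}\theta_r(\xi)$, and it has exactly one zero modulo the lattice $\ZZ+2\pi ir^2\ZZ$ \cite[\S21.12]{WW}. So $U_r''=-(\theta_r'/\theta_r)'$ is an elliptic function with a single double pole, and it takes each value exactly twice modulo this lattice \cite[\S20.13]{WW}. If $U_r''(\xi_1)=U_r''(\xi_2)$ with $0<\xi_1<\xi_2<1/2$, that value would be taken at the four points $\pm\xi_1,\pm\xi_2$. Hence $U_r''$ is strictly monotone on $[0,1/2]$. Its integral over this interval is zero. With $q=e^{-2\pi^2r^2}$, formula \eqref{eq:theta} gives
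\[
U_r''(0)=8\pi^2\,\frac{\sum_{k\ge1}k^2q^{k^2}}{1+2\sum_{k\ge1}q^{k^2}}>0,
\]
so $U_r''$ is decreasing on $[0,1/2]$.

It follows that the arc $[-d/2,d/2]$ of $\RR/\ZZ$ is a superlevel set of $U_r''$. It therefore maximizes the integral of $U_r''$ among arcs of length $d$, which is (ii). Finally, if $r^2\ge1/2$ then $q<1/2$, so $\sum_{k\ge2}k^2q^{k^2}\le2q^2$. Then $U_r''(\xi)\le U_r''(0)\le8\pi^2q$, which is (iii).
\end{proof}

\subsection{Symmetrization along the Ornstein--Uhlenbeck flow}

\begin{lemma}[The centered atom is widest]\label{lem:flow}
For every $c\in\RR$,
\[
\Phi^{-1}(\Pr[N_c\le0])-\Phi^{-1}(\Pr[N_c\le-1])\le\mCR(\kappa),
\]
with equality at $c=0$.
\end{lemma}

\begin{proof}
Equality at $c=0$ holds because $N_0$ is symmetric and $\Pr[N_0=0]=1/\vartheta(\kappa)$.

\emph{The flow.}
Let $a=\sqrt\kappa$ and $Y=a(N_c-c)$. The atoms of $Y$ have spacing $a$, and the atom at $z$ has mass proportional to $\varphi(z)$. For $t>0$ put
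\[
\lambda=e^{-t},\qquad\tau=\sqrt{1-\lambda^2},\qquad Y_t=\lambda Y+\tau Z,
\]
where $Z$ is an independent standard normal. Dots denote derivatives in $t$. The identity $z^2+(y-\lambda z)^2/\tau^2=y^2+(z-\lambda y)^2/\tau^2$ shows that $Y_t$ has density
\[
f_t(y)\propto\varphi(y)\,\theta_{\tau/a}(c+\lambda y/a).
\]
Its distribution function $F_t(y)=\EE\,\Phi((y-\lambda Y)/\tau)$ satisfies $\partial_tF_t=f_t'+yf_t$. By the implicit function theorem, each quantile $y(t)=F_t^{-1}(u)$ with $0<u<1$ solves
\begin{equation}\label{eq:velocity}
\dot y=b_t(y),\qquad b_t(y):=-y-\frac{f_t'(y)}{f_t(y)}=\frac\lambda a\,U_{\tau/a}'\Bigl(c+\frac{\lambda y}a\Bigr).
\end{equation}
Lemma~\ref{lem:theta}(i) gives
\begin{equation}\label{eq:onesided}
b_t'(y)\le\lambda^2/\tau^2=\dot\tau/\tau .
\end{equation}
Let $y_-(t)<y_+(t)$ be the quantiles at the levels $u_-=\Pr[N_c\le-1]$ and $u_+=\Pr[N_c\le0]$, and let $D_c=y_+-y_-$. Since $Y_t$ converges in law to $Z$, we have $D_c(t)\to\Phi^{-1}(u_+)-\Phi^{-1}(u_-)$ as $t\to\infty$. It therefore suffices to prove that $D_c(t)\le D_0(t)$ for all $t>0$.

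\emph{The start of the flow.}
We claim that $D_c=a+o(\tau)$ as $t\downarrow0$. The points $z_\pm=a(\pm\frac12-c)$ lie midway between consecutive atoms, and $u_\pm=\Pr[Y<z_\pm]$. Let $(z,u)$ be either $(z_+,u_+)$ or $(z_-,u_-)$, and fix $\epsilon>0$. Then
\begin{align*}
F_t(\lambda z+\epsilon\tau)-u
&=\Pr[Y>z,\ Y_t\le\lambda z+\epsilon\tau]-\Pr[Y<z,\ Y_t>\lambda z+\epsilon\tau]\\
&\ge\Pr\Bigl[Y=z+\frac a2\Bigr]\,\Phi\Bigl(-\frac{\lambda a}{2\tau}+\epsilon\Bigr)-\Phi\Bigl(-\frac{\lambda a}{2\tau}-\epsilon\Bigr).
\end{align*}
This is positive for small $t$, because $\Phi(-s-\epsilon)/\Phi(-s+\epsilon)\to0$ as $s\to\infty$. In the same way, $F_t(\lambda z-\epsilon\tau)<u$ for small $t$. So $y_\pm=\lambda z_\pm+o(\tau)$, and the claim follows from $1-\lambda=O(\tau^2)$.

\emph{A comparison principle.}
Call a positive $C^1$ function $E$ on $(0,\infty)$ a \emph{barrier} if $E=a+o(\tau)$ as $t\downarrow0$ and
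\[
\dot E\ge b_t(y+E)-b_t(y)\qquad\text{for all }t>0\text{ and }y\in\RR .
\]
Changing $c$ only translates $b_t$, so this notion does not depend on $c$. We claim that $D_c\le E$ for every barrier $E$ and every $c$. At any time when $D_c>E$, equations \eqref{eq:velocity} and \eqref{eq:onesided} give
\[
\dot D_c=\bigl[b_t(y_-+D_c)-b_t(y_-+E)\bigr]+\bigl[b_t(y_-+E)-b_t(y_-)\bigr]
\le\frac{\dot\tau}\tau(D_c-E)+\dot E .
\]
So $(D_c-E)/\tau$ is nonincreasing on every interval on which it is positive. It is continuous and tends to zero as $t\downarrow0$, and hence it is never positive.

\emph{Two barriers.}
The function $a/\lambda$ is a barrier: it equals $a+O(\tau^2)$, it increases, and it is a period of $b_t$. Hence $d:=\lambda D_0/a\le1$ for all $t$. When $c=0$, symmetry gives $y_\pm=\pm D_0/2$. So by \eqref{eq:velocity} and Lemma~\ref{lem:theta}(ii), for every $\xi$,
\[
\dot D_0=\frac\lambda a\bigl[U_{\tau/a}'(d/2)-U_{\tau/a}'(-d/2)\bigr]
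\ \ge\ \frac\lambda a\bigl[U_{\tau/a}'(\xi+d)-U_{\tau/a}'(\xi)\bigr].
\]
Thus $D_0$ is itself a barrier, and $D_c\le D_0$ for every $c$.
\end{proof}

\subsection{Completing the conversion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds are trivial if $P=Q$. They are also trivial at $\alpha\in\{0,1\}$, by mutual absolute continuity. Otherwise apply Lemma~\ref{lem:reduction}. Its three points are the level and power of three tests of $N_c+1$ against $N_c$: never reject, always reject, and reject when the observation is at most $0$. A mixture of these tests has level $\alpha$ and power $H(\alpha)$. The reflection $n\mapsto1-n$ takes $(N_c+1,N_c)$ to $(N_{-c},N_{-c}+1)$, so $T(P,Q)(\alpha)\ge\Theta_\kappa(\alpha)$.

By Lemma~\ref{lem:flow}, the same three points lie on or below the graph of the concave function $1-G_{\mCR(\kappa)}$. So does their convex combination, and thus $T(P,Q)\ge G_{\mCR(\kappa)}$ for every $\kappa$-CR pair. Each pair $(N_c,N_c+1)$ is $\kappa$-CR by Example~\ref{ex:CR}(i). Hence $\Theta_\kappa$ is the infimum of $T(P,Q)$ over all $\kappa$-CR pairs, and $\Theta_\kappa\ge G_{\mCR(\kappa)}$.

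Choosing one of two $\kappa$-CR pairs by a public coin gives another $\kappa$-CR pair, so this infimum is convex. It is nonincreasing and lies between $G_{\mCR(\kappa)}$ and $1-\alpha$. It is therefore continuous, and these properties characterize trade-off functions \cite{DRS}. Finally, the equality in Lemma~\ref{lem:flow} exhibits a test that rules out every smaller GDP parameter for $(N_0,N_0+1)$.
\end{proof}

\section{Proof of the conversion properties}\label{app:shape}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Let $\gamma(L)=2\Phi(L/2)-1$, so that $\mu=\mCR(\kappa)$ solves $\gamma(\mu)=1/\vartheta(\kappa)$. Since $\vartheta$ is strictly decreasing, $\mCR$ is strictly increasing. By \eqref{eq:theta},
\[
\vartheta(\kappa)=\sqrt{2\pi/\kappa}\,\sum_{k\in\ZZ}e^{-2\pi^2k^2/\kappa}\ \ge\ \sqrt{2\pi/\kappa}.
\]
As $L\downarrow0$ we have $2\pi\gamma(L)^2=L^2-L^4/12+O(L^6)$. Hence $\kappa=\mu^2-\mu^4/12+O(\mu^6)$ as $\kappa\downarrow0$. Inverting gives the stated expansion, and also $1/\kappa-1/\mu^2\to1/12$, which proves the last assertion. As $\kappa\to\infty$, we have $\Phi(-\mu/2)=(1-1/\vartheta(\kappa))/2\sim e^{-\kappa/2}$, and taking logarithms gives $\mu^2/8\sim\kappa/2$.

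For \eqref{eq:eleven}, put $L^2=(1/\kappa-1/11)^{-1}$, which is at most $11/10$. On $[0,11/10]$ we have $e^{s/12}\le1+s/11$, by convexity and $11/120<\log1.1$. Jensen's inequality for the uniform distribution on $[-L/2,L/2]$ now gives
\[
2\pi\gamma(L)^2\ge L^2e^{-L^2/12}\ge\frac{L^2}{1+L^2/11}=\kappa\ge\frac{2\pi}{\vartheta(\kappa)^2}.
\]
Therefore $\mCR(\kappa)\le L$.
\end{proof}

\section{Proof of the exact parameters for integer noise}\label{app:scalar}

We first show that the curvature of a rounded Gaussian grows away from the origin. The sign of the third moment in the proof is a special case of the GHS inequality \cite{EMN}.

\begin{lemma}\label{lem:rounded}
For $L>0$ let $W(y)=-\log\{\Phi(y+L/2)-\Phi(y-L/2)\}$. Then $W(y+L)-2W(y)+W(y-L)$ is nondecreasing in $y\ge0$.
\end{lemma}

\begin{proof}
We have $W(y)=y^2/2-\log\int_{-L/2}^{L/2}e^{-uy}\varphi(u)\,du$. So $W'''(y)$ is the third central moment of a standard normal conditioned on $[y-L/2,y+L/2]$. Fix $y>0$, let $f$ be this conditional density, and let $m>0$ be its mean. Put $u_0=m-y+L/2$ and $g(u)=f(m+u)-f(m-u)$. Then $g(u)\le0$ for $0<u<u_0$, because $\varphi(m+u)\le\varphi(m-u)$. Also $g(u)\ge0$ for $u>u_0$, because there $f(m-u)=0$. Since $\int_0^\infty ug(u)\,du=0$,
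\[
W'''(y)=\int_0^\infty u(u^2-u_0^2)\,g(u)\,du\ge0 .
\]
Thus the even function $W''$ is nondecreasing in $|y|$. The expression in the lemma has derivative $\int_0^L[W''(y+u)-W''(y-u)]\,du$, which is nonnegative for $y\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Let $g_n=\Phi^{-1}(F(n))$. The interval $J_n=[g_{n-1},g_n]$ has standard Gaussian mass $p_n$, and we write $L_n$ for its length. Symmetry gives $g_{-n}=-g_{n-1}$ and $L_{-n}=L_n$.

\emph{The lengths satisfy $L_0\ge L_1\ge\cdots$.}
Suppose not, and let $n\ge0$ be the least index with $L_{n+1}>L_n$. Then $L_{n-1}\ge L_n$, by minimality if $n\ge1$ and by symmetry if $n=0$. Let $r_j$ be the Gaussian mass of the translate $J_n+(j-n)L_n$, let $\tilde\kappa_j$ be the curvature of $r$, and put $d_j=\log(p_j/r_j)$. Comparing intervals gives $d_{n-1}\ge0$, $d_n=0$ and $d_{n+1}>0$. So the second difference
\[
d_{j+1}-2d_j+d_{j-1}=\tilde\kappa_j-\kappa_j
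\]
is positive at $j=n$. The midpoint of $J_n$ is nonnegative, so $\tilde\kappa_j$ is nondecreasing for $j\ge n$ by Lemma~\ref{lem:rounded}, while $\kappa_j$ is nonincreasing. The second difference is therefore positive for all $j\ge n$, and $d_j>0$ for all $j>n$. This contradicts $\sum_{j>n}p_j=1-\Phi(g_n)=\sum_{j>n}r_j$.

\emph{Scalar queries.}
Let $X\sim p$ and let $v\ge1$ be an integer; negative shifts follow by symmetry. Since $p$ is log-concave, the most powerful tests of $X$ against $X+v$ are mixtures of threshold tests. Since $G_\mu$ is convex, it suffices to check the tests that reject above a threshold $n$. Such a test has level $1-F(n)$ and power $1-F(n-v)$. The optimal parameter for the shift $v$ is therefore
\[
\sup_n\,(g_n-g_{n-v})=\sup_n\,(L_{n-v+1}+\dots+L_n).
\]
This increases with $v$. By the previous step, the supremum is attained when the indices run from $1-\lceil v/2\rceil$ to $\lfloor v/2\rfloor$, and it equals $g_{\lfloor v/2\rfloor}+g_{\lceil v/2\rceil-1}$. This proves part 1.

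\emph{Vector queries.}
The same display shows that a shift by $v_i$ is $|v_i|L_0$-GDP, and $L_0=\mu_1$. Composition over the coordinates gives $\|v\|_2\,\mu_1$-GDP, and this is optimal for $v=e_1$.

\emph{The two examples.}
The discrete Gaussian has $\kappa_n=1/\sigma^2$ for all $n$. For Skellam noise we use the product formula \cite[10.32.15]{DLMF},
\[
I_j(V)I_k(V)=\frac2\pi\int_0^{\pi/2}I_{j+k}(2V\cos\omega)\cos((j-k)\omega)\,d\omega\qquad(j+k>-1).
\]
For $n\ge0$ it shows that $e^{-\kappa_n}$ is the mean of $\cos2\omega$ under the density on $[0,\pi/2]$ proportional to $I_{2n}(2V\cos\omega)$. In particular $\kappa_n\ge0$. We have $I_{2n}(2z)=\sum_{k\ge n}z^{2k}/\{(k-n)!\,(k+n)!\}$. The ratio of the coefficients of $z^{2k}$ in $I_{2n+2}(2z)$ and $I_{2n}(2z)$ is $(k-n)/(k+n+1)$, which increases in $k$. Hence $I_{2n+2}/I_{2n}$ is increasing on $(0,\infty)$. Since $\cos2\omega$ also increases with $\cos\omega$, Chebyshev's association inequality gives $e^{-\kappa_{n+1}}\ge e^{-\kappa_n}$.
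\end{proof}

\section{Proof of the guarantee for images and sums}\label{app:sums}

For a countable set $B\subset\RR^d$, write $\mathcal G(B)=\sum_{z\in B}e^{-\pi\|z\|^2}$. Regev and Stephens-Davidowitz \cite{RSD} prove that every lattice $K\subset\RR^d$ and all $y,z\in\RR^d$ satisfy
\begin{equation}\label{eq:RSD}
\mathcal G(K+y)^2\,\mathcal G(K+z)^2\le\mathcal G(K)^2\,\mathcal G(K+y+z)\,\mathcal G(K+y-z).
\end{equation}
The lattice need not have full rank. Indeed, by the parallelogram law, the components of $y$ and $z$ orthogonal to $K$ contribute the same factor to both sides.

\begin{proof}[Proof of Theorem~\ref{thm:sums}]
After a linear change of variables, the mass of $X$ at $y$ is proportional to $e^{-\pi\|y\|^2}$. With $K=\ker A$ we have $p(Ay)=\mathcal G(K+y)/\mathcal G(\Lambda)$ for $y\in\Lambda$. Choose $z\in\Lambda$ with $Az=v$. Then \eqref{eq:RSD} is exactly \eqref{eq:curvature} with $e^{-\kappa}=p(v)^2/p(0)^2$, and Theorem~\ref{thm:main} gives part 1.

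For part 2, take $\Lambda=\ZZ^n$, let $\Sigma$ be diagonal, and let $A$ add the coordinates, so that $p$ is the mass function of $S$. Jacobi's triple product states that, for $0<q<1$,
\begin{equation}\label{eq:triple}
\sum_{k\in\ZZ}q^{k^2}e^{ik\omega}=\prod_{j\ge1}(1-q^{2j})(1+2q^{2j-1}\cos\omega+q^{4j-2}).
\end{equation}
Apply it to each summand with $q=e^{-1/(2\sigma_i^2)}$. The characteristic function of $S$ takes the form $\psi(\omega)=\prod_j\{1-c_j(1-\cos\omega)\}$ for countably many $c_j\in(0,1/2)$, and differentiating twice at zero gives $\sum_jc_j=V$. Since $(1-s)e^s$ decreases on $[0,1)$, the function $\psi(\omega)e^{-V\cos\omega}$ is positive and increasing in $\cos\omega$. Fourier inversion and Chebyshev's association inequality give
\[
\frac{p(1)}{p(0)}=\frac{\int_0^\pi\psi(\omega)\cos\omega\,d\omega}{\int_0^\pi\psi(\omega)\,d\omega}
\ \ge\ \frac{\int_0^\pi e^{V\cos\omega}\cos\omega\,d\omega}{\int_0^\pi e^{V\cos\omega}\,d\omega}
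=\frac{I_1(V)}{I_0(V)}\ \ge\ \frac V{\frac12+\sqrt{V^2+\frac94}},
\]
where the last inequality is a bound of Amos \cite{Amos}. Hence
\[
2\log\frac{p(0)}{p(1)}\le2\log\Bigl(1+\frac1{2V}+\frac9{8V^2}\Bigr)\le\frac1V+\frac9{4V^2}.
\]
Part 1 now bounds the GDP parameter of a unit shift. Group privacy within each coordinate and composition across coordinates give the stated guarantee.

For the lower bound, suppose $(S,S+1)$ is $\mu$-GDP. The R\'enyi bound of order two gives $\chi^2(S+1\,\|\,S)\le e^{\mu^2}-1$. The two means differ by one, so the Cauchy--Schwarz inequality gives $\chi^2(S+1\,\|\,S)\ge1/V$. Thus $\mu^2\ge\log(1+1/V)$.
\end{proof}

\section{Proof of the composition theorem}\label{app:composition}

We first record the continuous limit of Theorem~\ref{thm:main}. Let $Y$ have a smooth positive density $f$ on $\RR$. Then
\begin{equation}\label{eq:continuous}
-(\log f)''\le B\quad\Longrightarrow\quad(Y,Y+s)\text{ is }|s|\sqrt B\text{-GDP}.
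\end{equation}
Indeed, a shift by $s/k$ satisfies \eqref{eq:curvature} with $\kappa=Bs^2/k^2$. Group privacy gives the parameter $k\mCR(Bs^2/k^2)$, which tends to $|s|\sqrt B$ by Theorem~\ref{thm:shape}.

\begin{lemma}[A Gaussian pair absorbs the lattice]\label{lem:absorb}
Let $N\sim\NZ(0,\sigma^2)$ with $\sigma\ge1$, let $v\in\ZZ$, and put $w=v^2/\sigma^2$. If $m\ge1$ and $\nu^2\ge mw$, then $T(N,N+v)\otimes G_\nu\ge G_\mu$ with $\mu^2=\nu^2+(1+\eta_m(\sigma))w$.
\end{lemma}

\begin{proof}
We may assume $v\ne0$, so that $\nu>0$. Let $Z$ be an independent standard normal, and let $s=\nu^2+w$. The log-likelihood ratio of $(N+v,Z+\nu)$ to $(N,Z)$ at $(n,z)$ is $vn/\sigma^2+\nu z-s/2$. By sufficiency, the trade-off function in the lemma is $T(Y,Y+s)$, where $Y=vN/\sigma^2+\nu Z$. Completing the square in $n$ shows that $Y$ has density
\[
f(y)\propto\sum_{n\in\ZZ}\exp\Bigl\{-\frac{n^2}{2\sigma^2}-\frac{(y-vn/\sigma^2)^2}{2\nu^2}\Bigr\}
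=e^{-y^2/(2s)}\,\theta_r\Bigl(\frac{vy}s\Bigr),\qquad r^2=\frac{\sigma^2\nu^2}s .
\]
Here $r^2\ge\sigma^2m/(m+1)\ge1/2$. So Lemma~\ref{lem:theta}(iii) gives
\[
-(\log f)''\le\frac1s+\frac{v^2}{s^2}\,8\pi^2e^{-2\pi^2r^2}\le\frac{s+\eta_m(\sigma)w}{s^2},
\]
and \eqref{eq:continuous} gives $\mu^2=s+\eta_m(\sigma)w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:composition}]
Fix $x\sim x'$. Put $b=2\rho_{\max}$, $\eta=\eta_m(\sigma)$ and $\zeta=1/(11\sigma^2-1)$. Both $\eta$ and $\zeta$ decrease as $\sigma\ge1$ increases. Define
\[
\Psi(R)=(1+\eta)R+\zeta\min\{R,(m+1)b\}.
\]
We show that if $\sum_i2\rho_i\le R$ along every output sequence, then the pair of outputs is $\sqrt{\Psi(R)}$-GDP. Taking $R=2\rho$ gives the upper bound.

We use induction on the maximum number of releases. The claim is trivial when there are none. Otherwise, let the first release have noise $N$, parameter $\sigma_1$ and shift $v$. Put $w=v^2/\sigma_1^2\le b$ and $R'=R-w$. Given any first output, the remaining releases are $\nu$-GDP with $\nu^2=\Psi(R')\ge R'$, by the induction hypothesis. By composition, the whole pair has trade-off function at least $T(N,N+v)\otimes G_\nu$.

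If $R'\ge mb$, then $\nu^2\ge mw$. Lemma~\ref{lem:absorb} bounds the squared GDP parameter by $\Psi(R')+(1+\eta)w\le\Psi(R)$.

If $R'<mb$, we use Theorem~\ref{thm:scalar} and \eqref{eq:eleven}. They bound the squared parameter of the first release by $v^2/(\sigma_1^2-1/11)\le(1+\zeta)w$. In this case $R\le(m+1)b$, so $\Psi(R)-\Psi(R')=(1+\eta+\zeta)w$. The squared parameter of the whole pair is thus at most $\Psi(R')+(1+\zeta)w\le\Psi(R)$. This completes the induction.

For the converse, let $p$ be the mass function of $\NZ(0,\sigma^2)$ and let $q=e^{-2\pi^2\sigma^2}$. By \eqref{eq:theta} and \eqref{eq:triple},
\[
\sum_n\sqrt{p_np_{n-1}}=e^{-1/(8\sigma^2)}\,\frac{\theta_\sigma(1/2)}{\theta_\sigma(0)}
\le e^{-1/(8\sigma^2)}\Bigl(\frac{1-q}{1+q}\Bigr)^2\le e^{-1/(8\sigma^2)-4q}.
\]
This Bhattacharyya coefficient is multiplicative over independent releases. For a $\mu$-GDP pair it is at least $e^{-\mu^2/8}$, by the R\'enyi bound of order $1/2$. Hence $\mu^2\ge k(1/\sigma^2+32q)=2\rho\,(1+32\sigma^2q)$.
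\end{proof}

\end{document}
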